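# Distribution-Free Validity of the Plug-in Minimax Probability Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimax probability machine (MPM) returns a hyperplane together with a bound on the error of each class. The bound is derived for known means and covariances, but it is computed from sample moments. We ask how wrong it can be when it is left uncorrected and nothing is assumed about the data. With $N$ training points from a class in $\mathbb R^n$, we show that the expected error on that class exceeds the expected bound by at most $(4n+5)/(N+1)$, even if the class has no mean. When second moments exist, the MPM attains its known-moment guarantee up to the same amount, and no learning rule achieves a better order. Any argument that applies to all hyperplanes must instead lose order $\sqrt{n/N}$. We also prove a high-probability bound in which the dimension enters only through a term of order $n\log n/N$, and we extend both bounds to kernels. For rich kernels and mutually absolutely continuous classes, the bounds identify the limit of the method. It is the maximum likelihood rule, which in general is not minimax.

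**Keywords:** classification, minimax probability machine, Chebyshev inequality, leave-one-out analysis, kernel methods

## 1 Introduction

Suppose that a classifier must be delivered together with a guarantee on its error. Lanckriet et al. (2002) obtain both from one optimization problem. Their minimax probability machine uses an inequality of Marshall and Olkin (1960) to minimize the worst error over all class-conditional distributions with given means and covariances. In practice it is given sample moments, and the value $\hat\beta$ that it reports need not be a bound. In their sonar experiment with a Gaussian kernel, it reports an error of at most 0.1% and incurs 12.5%.

The established remedy is to surround the sample moments by a confidence region. This is the robust MPM of Lanckriet et al. (2002), developed into a high-probability method by Cousins and Shawe-Taylor (2017). It requires a tail assumption such as bounded support, and it inherits the $N^{-1/2}$ rate of moment estimation. The PAC-Bayes bounds of Honorio and Jaakkola (2014) have the same rate. Without tail assumptions, one can observe that the training error is at most $\hat\beta$ and apply uniform convergence (Vapnik, 1998), at a cost of order $\sqrt{n/N}$. The empirical Chebyshev inequality of Saw et al. (1984) needs no assumptions either, but it concerns a fixed direction. Its multivariate extension multiplies the bound by $n$ (Stellato et al., 2017).

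We study the optimism of the uncorrected machine, at the hyperplane that it selects. Our main result is that, for every pair of distributions,

$$\mathbf E\,\mathrm{err}_{\mathbf x}\ \le\ \mathbf E\,\hat\beta+\frac{4n+5}{N+1},$$

where $\mathrm{err}_{\mathbf x}$ is the true error on a class from which $N$ points were drawn. An optimism of at most $\varepsilon$ thus needs only $O(n/\varepsilon)$ points, compared with $O(n/\varepsilon^2)$ by uniform convergence. The sample moments may be arbitrarily inaccurate at that sample size.

The proof is a leave-one-out argument. Such arguments give $n/N$ rates for methods determined by a few support points (Vapnik, 1998; Calafiore and Campi, 2005), but the MPM depends on all of its data. Closer to our work are the leverage-based analyses of least squares by Forster and Warmuth (2002) and Mourtada et al. (2021). We express the MPM as a constrained least-squares problem. The new difficulty is that its constraint set depends on its own optimal value, and so moves when a point is deleted.

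A second result holds with high probability. Up to a term of order $n\log(n/\delta)/N$, the value $\hat\beta$ bounds the error as reliably as an independent test set of size $N$ would. This needs a separate proof, since leave-one-out bounds for least squares can fail with constant probability (Mourtada et al., 2021). A third result uses the second to find the large-sample limit of the kernel MPM.

Section 2 proves the bound in expectation and shows that its order is optimal. Section 3 treats deviations, and Section 4 treats kernels. Two technical steps are deferred to the appendices.

## 2 Validity of the Plug-in Bound

We fix notation in Section 2.1, prove the main result in Section 2.2, and give lower bounds in Section 2.3.

### 2.1 Problem Definition

Let $P$ and $Q$ be the distributions of the classes $\mathbf x$ and $\mathbf y$ on $\mathbb R^n$, and write $P(f)$ for $\int f\,dP$. For finite $n$ they are arbitrary. We also allow $n=\infty$, meaning a separable Hilbert space, and in that case we assume finite second moments.

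We observe independent i.i.d. samples $\mathbf x_1,\dots,\mathbf x_N$ from $P$ and $\mathbf y_1,\dots,\mathbf y_{N'}$ from $Q$. Their means are $\hat{\mathbf x},\hat{\mathbf y}$, and their covariances, with divisors $N$ and $N'$, are $\hat\Sigma_{\mathbf x},\hat\Sigma_{\mathbf y}$. Fix a regularization parameter $\rho>0$, which may be arbitrarily small. Put $\sigma_{\mathbf x}(\mathbf a)^2=\mathbf a^T(\hat\Sigma_{\mathbf x}+\rho I)\mathbf a$, and define $\sigma_{\mathbf y}$ likewise. The plug-in MPM computes

$$\hat\kappa=\max_{\mathbf a\ne0}\frac{\mathbf a^T(\hat{\mathbf x}-\hat{\mathbf y})}{\sigma_{\mathbf x}(\mathbf a)+\sigma_{\mathbf y}(\mathbf a)},\qquad \hat b=\hat{\mathbf a}^T\hat{\mathbf x}-\hat\kappa\,\sigma_{\mathbf x}(\hat{\mathbf a}),\qquad \hat\beta=\frac1{1+\hat\kappa^2},\tag{1}$$

where $\hat{\mathbf a}$ is a maximizer. The reported bound $\hat\beta$ is the quantity $1-\alpha_*$ of Lanckriet et al. (2002). The true errors are

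$$\mathrm{err}_{\mathbf x}=P\{\hat{\mathbf a}^T\mathbf z\le\hat b\},\qquad \mathrm{err}_{\mathbf y}=Q\{\hat{\mathbf a}^T\mathbf z\ge\hat b\}.$$

Ties count against both classes, and both errors are set to $1$ if $\hat{\mathbf x}=\hat{\mathbf y}$. By symmetry, it suffices to state bounds for class $\mathbf x$.

If $P$ and $Q$ have second moments, $\beta_\rho$ denotes the bound that (1) gives with the true moments and the same $\rho$. The effective dimension of class $\mathbf x$ is

$$d=1+\mathbf{Tr}\big(\Sigma_{\mathbf x}(\Sigma_{\mathbf x}+\rho I)^{-1}\big)\le n+1,$$

where $\Sigma_{\mathbf x}$ is the covariance of $P$. If that covariance does not exist, we set $d=n+1$.

We work in the space of affine functions $u(\mathbf z)=c+\mathbf w^T\mathbf z$, and $\mathbf w$ always denotes the slope of the function at hand. Define

$$A_{\mathbf x}(u)=\frac1N\sum_{i=1}^Nu(\mathbf x_i)^2+\rho\|\mathbf w\|_2^2=u(\hat{\mathbf x})^2+\sigma_{\mathbf x}(\mathbf w)^2,$$

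and define $A_{\mathbf y}$ likewise. For $\beta\in(0,1]$, let

$$\mathcal U(\beta)=\{u:\ u(\hat{\mathbf y})-\kappa\,\sigma_{\mathbf y}(\mathbf w)\ge1\},\qquad\text{where }\kappa=\sqrt{(1-\beta)/\beta}.$$

These sets are closed and convex, increase with $\beta$, contain the constant $1$, and depend only on the $\mathbf y$ sample.

If $F$ is strongly convex and Lipschitz on bounded sets, then

$$\beta\mapsto\min_{\mathcal U(\beta)}F\quad\text{is continuous and nonincreasing on }(0,1].\tag{2}$$

Indeed, all the minimizers lie in the bounded set $\{F\le F(1)\}$. Moreover, a function that is feasible for $\kappa$ becomes feasible for $\kappa'$ when the constant $|\kappa-\kappa'|\sigma_{\mathbf y}(\mathbf w)$ is added to it.

### 2.2 Main Result

The following lemma restates the duality theory of the MPM in least-squares form.

**Lemma 1** *Define*

$$\hat u(\mathbf z)=1+\hat\beta\hat\kappa\,\frac{\hat b-\hat{\mathbf a}^T\mathbf z}{\sigma_{\mathbf x}(\hat{\mathbf a})},\qquad \hat v(\mathbf z)=1-\hat\beta\hat\kappa\,\frac{\hat b-\hat{\mathbf a}^T\mathbf z}{\sigma_{\mathbf y}(\hat{\mathbf a})},\qquad \hat t=\frac{\sigma_{\mathbf x}(\hat{\mathbf a})}{\sigma_{\mathbf x}(\hat{\mathbf a})+\sigma_{\mathbf y}(\hat{\mathbf a})},$$

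*with $\hat u=\hat v=1$ and $\hat t=1/2$ if $\hat{\mathbf x}=\hat{\mathbf y}$, so that $\mathrm{err}_{\mathbf x}=P\{\hat u\ge1\}$.*

*(a) The function $\hat u$ minimizes $A_{\mathbf x}$ over $\mathcal U(\hat\beta)$, and $A_{\mathbf x}(\hat u)=\hat\beta$.*

*(b) If $t\in(0,1)$ and $u,v$ are affine with $tu+(1-t)v=1$, then*

$$\hat\beta\le tA_{\mathbf x}(u)+(1-t)A_{\mathbf y}(v).$$

*The triple $(\hat t,\hat u,\hat v)$ satisfies this constraint and gives equality.*

**Proof of lemma:** Suppose $\hat{\mathbf x}\ne\hat{\mathbf y}$. Stationarity in (1) shows that the two expressions

$$\mathbf z_*=\hat{\mathbf x}-\hat\kappa\nabla\sigma_{\mathbf x}(\hat{\mathbf a})=\hat{\mathbf y}+\hat\kappa\nabla\sigma_{\mathbf y}(\hat{\mathbf a})$$

agree. If $\hat{\mathbf x}=\hat{\mathbf y}$, take $\mathbf z_*=\hat{\mathbf x}$. The Cauchy–Schwarz inequality gives $|u(\mathbf z_*)-u(\hat{\mathbf x})|\le\hat\kappa\sigma_{\mathbf x}(\mathbf w)$ for every affine $u$, and similarly for $\mathbf y$. A second application gives

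$$\hat\beta\,u(\mathbf z_*)^2\le\min\{A_{\mathbf x}(u),A_{\mathbf y}(u)\}.\tag{3}$$

Every $u\in\mathcal U(\hat\beta)$ has $u(\mathbf z_*)\ge1$, and hence $A_{\mathbf x}(u)\ge\hat\beta$. Since $\hat b=\hat{\mathbf a}^T\hat{\mathbf y}+\hat\kappa\sigma_{\mathbf y}(\hat{\mathbf a})$, we have $\hat u\in\mathcal U(\hat\beta)$. Also $\hat u(\hat{\mathbf x})=\hat\beta$, so $A_{\mathbf x}(\hat u)=\hat\beta^2+\hat\beta^2\hat\kappa^2=\hat\beta$. This proves (a).

For (b), convexity gives $1\le tu(\mathbf z_*)^2+(1-t)v(\mathbf z_*)^2$, and we apply (3). The identity $\hat t\hat u+(1-\hat t)\hat v=1$ is immediate, and $A_{\mathbf y}(\hat v)=\hat\beta$ by symmetry. □

**Theorem 2** *For all $P$, $Q$, $N$, $N'$ and $\rho$,*

$$\mathbf E\,\mathrm{err}_{\mathbf x}\le\mathbf E\,\hat\beta+\frac{4d+1}{N+1}.\tag{4}$$

*If $P$ and $Q$ have second moments, then also $\mathbf E\,\hat\beta\le\beta_\rho$.*

The second statement compares the plug-in machine with one that knows the moments. It loses at most $(4n+5)/(N+1)$, with no dependence on higher moments or on the size of the other sample.

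**Proof of theorem:** Add an independent point $\mathbf x_{N+1}\sim P$, and regard all the data as fixed. Put

$$\|u\|^2=\sum_{i=1}^{N+1}u(\mathbf x_i)^2+N\rho\|\mathbf w\|_2^2,\qquad \|u\|_i^2=\|u\|^2-u(\mathbf x_i)^2,\qquad h_i=\max_{u\ne0}\frac{u(\mathbf x_i)^2}{\|u\|^2}\in(0,1).$$

Let $(u_i,\beta_i)$ be the pair $(\hat u,\hat\beta)$ obtained by training without $\mathbf x_i$. By Lemma 1, $u_i$ minimizes $\|\cdot\|_i$ over $\mathcal U(\beta_i)$, and $\|u_i\|_i^2=N\beta_i$.

We compare all these solutions with one reference function. Let $V(\beta)=\min_{\mathcal U(\beta)}\|u\|^2$, so that $V\le\|1\|^2=N+1$. As $\beta\to0$ the minimizers stay bounded, so the constraint forces their slopes to zero, and $V(\beta)\to N+1$. By (2), there are $\beta_0\in(0,1]$ and a minimizer $u_0$ over $\mathcal U(\beta_0)$ such that

$$\|u_0\|^2=N\beta_0+1.\tag{5}$$

The extra $1$ is the contribution of a point lying on the decision boundary. Write $r_i=u_i(\mathbf x_i)$ and $s_i=u_0(\mathbf x_i)$. We claim that

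$$\mathbf 1\{r_i\ge1\}+\beta_0-\beta_i\le s_i^2+4h_i.\tag{6}$$

We use the projection inequality: if $u$ has least norm in a convex set containing $u'$, then $\|u'\|^2\ge\|u\|^2+\|u'-u\|^2$.

Suppose first that $\beta_i\ge\beta_0$. Then $u_0\in\mathcal U(\beta_i)$, so

$$1-s_i^2\ \ge\ \|u_0\|_i^2-\|u_i\|_i^2\ \ge\ \|u_0-u_i\|_i^2\ \ge\ (h_i^{-1}-1)(r_i-s_i)^2.$$

In particular $s_i\le1$. If $r_i<1$, then (6) is trivial. If $r_i\ge1$, then $1-s_i^2\ge(h_i^{-1}-1)(1-s_i)^2$, which gives $s_i\ge1-2h_i$. Hence $s_i^2\ge2s_i-1\ge1-4h_i$, and (6) follows.

Suppose next that $\beta_i<\beta_0$. Then $u_i\in\mathcal U(\beta_0)$, so

$$N\beta_i+r_i^2=\|u_i\|^2\ \ge\ N\beta_0+1+(r_i-s_i)^2/h_i.$$

The maximum over $r$ of $r^2-(r-s_i)^2/h_i$ is $s_i^2/(1-h_i)$. Therefore

$$s_i^2\ge(1-h_i)\big(1+N(\beta_0-\beta_i)\big)\ge(1-h_i)(1+\beta_0-\beta_i)\ge1+\beta_0-\beta_i-2h_i,$$

which again gives (6).

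Now sum (6) over $i$. By (5), $\sum_is_i^2\le N\beta_0+1$, so $\beta_0$ drops out:

$$\sum_{i=1}^{N+1}\mathbf 1\{r_i\ge1\}\le\sum_{i=1}^{N+1}\beta_i+1+4\sum_{i=1}^{N+1}h_i.\tag{7}$$

Let $\mathbf S$ be the scatter matrix of the $N+1$ points about their mean. Centering at that mean gives

$$\sum_ih_i=1+\mathbf{Tr}\big(\mathbf S(\mathbf S+N\rho I)^{-1}\big)\le n+1.\tag{8}$$

This expression is concave in $\mathbf S$, and $\mathbf E\,\mathbf S=N\Sigma_{\mathbf x}$ when the covariance exists. Thus $\mathbf E\sum_ih_i\le d$ in all cases. By exchangeability, $\mathbf{Pr}\{r_i\ge1\}=\mathbf E\,\mathrm{err}_{\mathbf x}$ and $\mathbf E\beta_i=\mathbf E\hat\beta$. Taking expectations in (7) proves (4).

For the second statement, apply Lemma 1(b) to the fixed triple $(t,u,v)$ built from the true moments. Both $A_{\mathbf x}(u)$ and $A_{\mathbf y}(v)$ have expectation $\beta_\rho$. □

### 2.3 Tightness

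The order $n/N$ is optimal, and it does not hold uniformly over hyperplanes. To state this, we define the *plug-in bound* of any hyperplane with $\mathbf a^T\hat{\mathbf y}<b<\mathbf a^T\hat{\mathbf x}$ as $1/(1+\kappa^2)$, where

$$\kappa=\min\Big\{\frac{\mathbf a^T\hat{\mathbf x}-b}{\sigma_{\mathbf x}(\mathbf a)},\ \frac{b-\mathbf a^T\hat{\mathbf y}}{\sigma_{\mathbf y}(\mathbf a)}\Big\}.$$

This is the quantity that the MPM minimizes.

**Theorem 3** *Let $3\le n<\infty$, $\gamma\in(0,1/2]$ and $N=N'\ge n/\gamma$. Below, $o(1)$ refers to $\rho\to0$.*

*(a) There are $P,Q$ with $\beta_\rho\le\gamma+o(1)$ for which the MPM has*

$$\mathbf E\,\mathrm{err}_{\mathbf x}\ge\gamma+\frac{n-1}{e(N+1)}.$$

*(b) For every learning rule, possibly nonlinear or randomized, there are $P,Q$ with $\beta_\rho=o(1)$ for which one class has expected error at least*

$$\frac{\lfloor(n-1)/2\rfloor}{2e(2N+1)}.$$

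*(c) There are $P,Q$ and a data-dependent hyperplane whose error on class $\mathbf x$ is at most $\gamma$, and exceeds its plug-in bound in expectation by at least $\frac14\sqrt{\gamma(n-1)/N}-o(1)$.*

**Proof of theorem:** Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis.

(a) Let $Q$ be the point mass at $\mathbf e_1$. Let $P$ put mass $\gamma$ at $\mathbf e_1$, mass $1/(N+1)$ at each $\mathbf e_1+\mathbf e_j$ with $j\ge2$, and the remaining mass at $0$. The direction $\mathbf a=-\mathbf e_1+\sum_{j\ge2}\mathbf e_j$ shows that $\beta_\rho\le\gamma+o(1)$.

Since $\hat u\in\mathcal U(\hat\beta)$, we have $\hat u(\mathbf e_1)\ge1$. If $\mathbf e_1+\mathbf e_j$ is not sampled, then the $j$th slope coordinate of $\hat u$ is zero. Otherwise, setting it to zero would preserve feasibility and decrease $A_{\mathbf x}$. An unsampled point $\mathbf e_1+\mathbf e_j$ is therefore misclassified, and each is unsampled with probability at least $1/e$.

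(b) We use the standard unseen-points argument (Haussler et al., 1994). Form $m=\lfloor(n-1)/2\rfloor$ disjoint pairs from $\mathbf e_2,\dots,\mathbf e_n$. In each pair, assign one point to each class by an independent fair coin, and give it mass $\pi=1/(2N+1)$. Put the remaining mass of $P$ at $0$ and that of $Q$ at $\mathbf e_1$. Some linear function equals $0$ on one class and $1$ on the other, so $\beta_\rho=o(1)$ for all assignments.

A given pair is absent from both samples with probability $(1-\pi)^{2N}\ge1/e$. In that event each of its two points is misclassified with probability $1/2$. The sum of the two class errors thus has mean at least $m\pi/e$, and some assignment attains this.

(c) Let $Q$ be the point mass at $\mathbf e_1$. Let $P$ put mass $\pi=\gamma/(n-1)$ at each $\mathbf e_j$ with $j\ge2$, and the remaining mass at $0$. Let $\hat\pi_j$ be the sample frequency of $\mathbf e_j$, and let $J=\{j\ge2:\hat\pi_j<\pi\}$. Assign the half-space $\{2z_1+\sum_{j\in J}z_j\ge1\}$ to class $\mathbf y$.

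The error on class $\mathbf x$ is $|J|\pi$, while the plug-in bound tends to $\sum_{j\in J}\hat\pi_j$. For $1/N\le\pi\le1-1/N$, Berend and Kontorovich (2013) show that $\mathbf E|\hat\pi_j-\pi|\ge\sqrt{\pi(1-\pi)/(2N)}$. Hence $\mathbf E(\pi-\hat\pi_j)_+\ge\frac14\sqrt{\pi/N}$, and summing over $j$ gives the claim. □

## 3 Validity with High Probability

Theorem 2 averages over training sets. We now bound the error for the training set at hand.

### 3.1 Isolating Points of High Leverage

We first find a region of large probability on which sample second moments concentrate. The construction caps leverages by reweighting, as in the scatter estimators of Maronna (1976) and the row reweighting of Cohen et al. (2015). It is used only in the analysis, and it is proved in Appendix A.

**Lemma 4** *For every $K\ge8$ there is a bounded, coercive quadratic form $M$ on affine functions with the following property. If*

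$$\ell(\mathbf z)=\max_{u\neq0}\frac{u(\mathbf z)^2}{M(u)},\qquad \omega(\mathbf z)=\min\{1,K/\ell(\mathbf z)\},$$

*then $M(u)=\rho\|\mathbf w\|_2^2+P(\omega u^2)$ and $P(\omega\ell)\le d$. In particular, the set $G=\{\ell\le K\}$ has $P(G^c)\le d/K$.*

### 3.2 Result

**Theorem 5** *There is an absolute constant $C$ such that, for every $\delta\in(0,1/2]$ and $T\ge1$, with probability at least $1-\delta$,*

$$P\big(\min\{\hat u^2,T^2\}\big)\le\hat\beta+C\left(T\sqrt{\frac{\hat\beta\log(1/\delta)}N}+T^2\,\frac{d\log(d/\delta)}N\right).\tag{9}$$

*In particular, $\mathrm{err}_{\mathbf x}$ is at most the right-hand side with $T=1$.*

The square-root term does not involve the dimension, and it is needed already for $n=1$. If $P$ is Bernoulli with parameter $\gamma$ and $Q$ is the point mass at $1$, then $\mathrm{err}_{\mathbf x}\ge\gamma$, while $\hat\beta$ tends to the sample frequency as $\rho\to0$.

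The proof treats one block of the sample at a time, and compares $\hat u$ with a reference function that does not depend on the low-leverage points of that block. The two can be far apart if $\hat u$ is very large at some training points. But such values inflate $\hat\beta$, and we show that this inflation pays for the discrepancy.

**Proof of theorem:** Below, $C$ denotes absolute constants. It suffices to obtain failure probability $C\delta$. Put

$$\tau=\log(1/\delta),\qquad L=\log(d/\delta),\qquad K=N/(2^{21}L).$$

We may assume $K\ge8d$, since otherwise (9) is trivial. Take $M,\ell,\omega,G$ from Lemma 4, so that $P(G)\ge7/8$.

*Conditioning.* Split $\{1,\dots,N\}$ into $128$ blocks of size at most $N/64$. For each block $I$, with probability at least $1-8\delta$ (see Appendix B),

$$\Big|\sum_{i\in I}\omega(\mathbf x_i)u(\mathbf x_i)^2-|I|\,P(\omega u^2)\Big|\le\frac N{512}M(u)\quad\text{for all }u.\tag{10}$$

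Fix a block $I$, and let $J=\{i\in I:\mathbf x_i\in G\}$. Let $\mathcal F$ be generated by the $\mathbf y$ sample, the set $J$, and the points $\mathbf x_i$ with $i\notin J$. Given $\mathcal F$, the points indexed by $J$ are i.i.d. from $P(\cdot\mid G)$. Put

$$\mu=|J|\,P(\cdot\mid G),\qquad \|u\|_0^2=\sum_{i\notin J}u(\mathbf x_i)^2+N\rho\|\mathbf w\|_2^2.$$

We work on the $\mathcal F$-measurable event that (10) holds for all the other blocks. There $\|u\|_0^2\ge(\frac{63}{64}-\frac14)NM(u)\ge\frac N2M(u)$. Since $\omega=1$ on $G$, it follows that

$$\mu(u^2)\le\tfrac1{16}\|u\|_0^2,\qquad \sum_{i\in J}u(\mathbf x_i)^2\le\tfrac1{16}\|u\|_0^2.\tag{11}$$

The second inequality also requires (10) for $I$. We include that event in the final union bound and do not condition on it.

*The reference function.* Define an even function $\theta$ by

$$\theta(s)=\begin{cases}s^2&|s|\le T,\\ 2T^2-(2T-|s|)^2&T\le|s|\le2T,\\ 2T^2&|s|\ge2T.\end{cases}$$

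Then $\min\{s^2,T^2\}\le\theta(s)\le2T^2$, $|\theta'|\le2T$, and $\theta'$ is $2$-Lipschitz. The remainder $\psi(s)=s^2-\theta(s)$ is nonnegative with a $4$-Lipschitz derivative, so $(\psi')^2\le8\psi$. Let

$$F(u)=\|u\|_0^2+\mu(\theta(u)),\qquad \hat F(u)=\|u\|_0^2+\sum_{i\in J}\theta(u(\mathbf x_i)),\qquad \Psi(u)=\sum_{i\in J}\psi(u(\mathbf x_i)),$$

and put $Z=F-\hat F$. Note that $NA_{\mathbf x}=\hat F+\Psi$. The first inequality in (11) gives

$$F(u+\Delta)\ge F(u)+F'(u)\Delta+\tfrac{15}{16}\|\Delta\|_0^2,\tag{12}$$

and the second gives the same for $\hat F$.

The minimum of $F$ over $\mathcal U(\beta)$ is positive and at most $F(1)=N$. By (2), there is a unique $\beta_0\in(0,1]$ for which the minimizer $u_0$ over $\mathcal U(\beta_0)$ has $F(u_0)=N\beta_0$. The pair $(u_0,\beta_0)$ is $\mathcal F$-measurable.

*Concentration at the reference function.* We use Bernstein's inequality in Hilbert space (Pinelis, 1994, Theorem 3.4). If independent centered vectors $\eta_i$ satisfy $\|\eta_i\|\le B$ and $\sum_i\mathbf E\|\eta_i\|^2\le v$, then

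$$\mathbf{Pr}\Big\{\Big\|\sum_i\eta_i\Big\|\ge s\Big\}\le2\exp\Big(-\frac{s^2/2}{v+Bs/3}\Big).$$

We apply it twice, conditionally on $\mathcal F$. The scalars $\theta(u_0(\mathbf x_i))$ are at most $2T^2$, and their variances sum to at most $2T^2N\beta_0$. Hence, with probability at least $1-2\delta$,

$$\zeta:=|Z(u_0)|\le C\big(T\sqrt{N\beta_0\tau}+T^2\tau\big).\tag{13}$$

Next consider the functionals $\Delta\mapsto\theta'(u_0(\mathbf x_i))\Delta(\mathbf x_i)$, in the norm dual to $M^{1/2}$. Their norms are at most $2T\sqrt K$, and their second moments sum to at most $4T^2\mu(\ell)\le4T^2Nd$. Since $K\tau\le N$, with probability at least $1-2\delta$,

$$|Z'(u_0)\Delta|\le CT\sqrt{Nd\tau\,M(\Delta)}\le CT\sqrt{d\tau}\,\|\Delta\|_0\quad\text{for all }\Delta.$$

By (11), the remainder in the first-order expansion of $Z$ is at most $\|\Delta\|_0^2/8$. Now take $\Delta=\hat u-u_0$ and $r=\|\Delta\|_0$. We obtain

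$$Z(\hat u)\le\zeta+r^2/4+D,\qquad\text{where }D=CT^2d\tau.\tag{14}$$

*Comparison.* Suppose that $\hat\beta\le\beta_0$. Then $\hat u\in\mathcal U(\beta_0)$, so $F'(u_0)\Delta\ge0$. By (12),

$$N\beta_0+\tfrac{15}{16}r^2\le F(\hat u)=N\hat\beta+Z(\hat u)-\Psi(\hat u).$$

Together with (14), this gives $N(\beta_0-\hat\beta)+\frac{11}{16}r^2\le\zeta+D$.

Suppose instead that $\hat\beta>\beta_0$. Then $u_0\in\mathcal U(\hat\beta)$, so Lemma 1(a) gives $(\hat F+\Psi)'(\hat u)\Delta\le0$. By the Cauchy–Schwarz inequality and (11),

$$\hat F'(\hat u)\Delta\le|\Psi'(\hat u)\Delta|\le\sqrt{8\Psi(\hat u)}\cdot\frac r4\le\Psi(\hat u)+\frac{r^2}8.$$

Applying (12) to $\hat F$ at $\hat u$, we find

$$N\hat\beta+\zeta\ \ge\ \hat F(u_0)\ \ge\ \hat F(\hat u)-\hat F'(\hat u)\Delta+\tfrac{15}{16}r^2\ \ge\ N\hat\beta-2\Psi(\hat u)+\tfrac{13}{16}r^2.$$

Thus $r^2/4\le\zeta+\Psi(\hat u)$.

In either case, using (14), we have

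$$Z(\hat u)-\Psi(\hat u)\le2(\zeta+D),\qquad N\beta_0\le N\hat\beta+\zeta+D.$$

Substituting the second inequality into (13) and solving gives $\zeta\le C(T\sqrt{N\hat\beta\tau}+T^2d\tau)$. The first inequality then reads

$$\mu(\theta(\hat u))-\sum_{i\in J}\hat u(\mathbf x_i)^2\le C\Big(T\sqrt{N\hat\beta\tau}+T^2d\tau\Big).\tag{15}$$

*Summation.* Let $N_G$ be the number of sample points in $G$. Summing (15) over the blocks and using $\sum_i\hat u(\mathbf x_i)^2\le N\hat\beta$ gives

$$N_G\,P(\theta(\hat u)\mid G)\le N\hat\beta+C\Big(T\sqrt{N\hat\beta\tau}+T^2d\tau\Big).$$

Since $0\le\theta\le2T^2$, the quantity $NP(\theta(\hat u))$ exceeds the left-hand side by at most $2T^2(N-N_G+NP(G^c))$. Finally, $N-N_G$ is binomial with mean $NP(G^c)\le2^{21}dL$, so it is at most $CdL$ with probability at least $1-\delta$. This proves (9). □

## 4 Kernelization

Now let $P$ and $Q$ be distributions on an input space, and run the MPM on features $\varphi(\mathbf z)$. We assume that the kernel $k(\mathbf z,\mathbf z')=\varphi(\mathbf z)^T\varphi(\mathbf z')$ is bounded and measurable, with a separable feature space. Theorems 2 and 5 then apply, with

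$$d\le1+\sup_{\mathbf z}k(\mathbf z,\mathbf z)/\rho.\tag{16}$$

### 4.1 A Computable Correction

Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of the centered Gram matrix of class $\mathbf x$, and put

$$\hat d=1+\sum_j\frac{\lambda_j}{\lambda_j+N\rho}.$$

In (8), $\mathbf S$ is a rank-one update of $N\hat\Sigma_{\mathbf x}$, so eigenvalue interlacing gives $\sum_ih_i\le\hat d+1$. Therefore

$$\mathbf E\,\mathrm{err}_{\mathbf x}\le\mathbf E\Big[\hat\beta+\frac{4\hat d+5}{N+1}\Big].$$

Substantial optimism on average is thus possible only when $\hat d$ is comparable to $N$. This occurs, for example, with a Gaussian kernel, distinct inputs and negligible $\rho$.

### 4.2 The Large-Sample Limit

The MPM equalizes its bounds on the two class errors. One might expect that, with a rich kernel, it comes to equalize the errors themselves. Its limit is in fact a different rule.

We assume that the functions $\mathbf w^T\varphi(\cdot)$ are dense in $L^2(P+Q)$. For the Gaussian kernel on a Euclidean space, this holds for all $P$ and $Q$ (Steinwart and Christmann, 2008, Theorem 4.63).

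**Theorem 6** *Let $P\ne Q$ be mutually absolutely continuous, with densities $p,q>0$ relative to a common measure. Let $N=N'\to\infty$, with $\rho\to0$ and $N\rho/\log N\to\infty$. Then, in probability,*

$$\hat\beta\to H:=\inf_{0<t<1}\int\frac{pq}{(1-t)p+tq},$$

*and*

$$(P+Q)\big\{p\ne q,\ \operatorname{sign}(\hat{\mathbf a}^T\varphi-\hat b)\ne\operatorname{sign}(p-q)\big\}\to0.$$

For example, let $P=\mathcal N(0,1)$ and $Q=\mathcal N(0,4)$. The limiting rule chooses class $\mathbf y$ when $|z|$ exceeds about $1.36$, and its class errors are about 17% and 50%. Moving the threshold to $0.92$ would bring both below 36%.

The integrals defining $H$ are complements of weighted Vincze–Le Cam divergences, whose quadratic variational form is also used by Bach (2026). The last step of the proof is a calibration argument in the style of Zhang (2004).

**Proof of theorem:** Suppose $tu+(1-t)v=1$, and put $s=u-v$ and $m_t=(1-t)p+tq$. Then $u=1+(1-t)s$ and $v=1-ts$. Completing the square gives

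$$tp\,u^2+(1-t)q\,v^2=\frac{pq}{m_t}+t(1-t)\,m_t\Big(s-\frac{q-p}{m_t}\Big)^2.\tag{17}$$

The optimal $s$ has the sign of $q-p$, whatever the value of $t$. Integrating (17) with $s=0$ shows that $H<1$.

For fixed $t$, the function $(q-p)/m_t$ is bounded, so it can be approximated in $L^2(P+Q)$ by a function $s=\mathbf w^T\varphi$. Apply Lemma 1(b) to the corresponding fixed $u$ and $v$. The law of large numbers, together with $\rho\to0$, gives

$$\hat\beta\le H+o_p(1).$$

By (16), $d\log(2d)/N\to0$ for both classes. Hence Theorem 5 gives, for each fixed $T\ge1$,

$$P(\min\{\hat u^2,T^2\})\le\hat\beta+o_p(1),\qquad Q(\min\{\hat v^2,T^2\})\le\hat\beta+o_p(1).\tag{18}$$

We next show that $\hat t$ stays away from $0$ and $1$. Choose $\varepsilon>0$ with $(1-\varepsilon)^3>H$. By absolute continuity, there is $T\ge1$ such that $P(B)\le2/T^2$ implies $Q(B)\le\varepsilon$. By (18), $Q\{|\hat u|>T\}\le\varepsilon$ with probability tending to one.

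Now $\hat v-1=-\hat t(\hat u-1)/(1-\hat t)$. If $\hat t(T+1)/(1-\hat t)\le\varepsilon$, then $\hat v\ge1-\varepsilon$ wherever $|\hat u|\le T$, and so $Q(\min\{\hat v^2,1\})\ge(1-\varepsilon)^3$. By (18), this has probability tending to zero. Exchanging the classes, we find $t_0>0$ such that $\hat t\in[t_0,1-t_0]$ with probability tending to one.

On that event, clip $\hat u-\hat v$ to the interval $[-1/(1-\hat t),\,1/\hat t]$, and call the result $s$. It has the sign of $\hat b-\hat{\mathbf a}^T\varphi$. The associated functions $u,v$ take values in $[0,1/t_0]$, and they satisfy $u\le|\hat u|$ and $v\le|\hat v|$. Integrating (17) and using (18) with $T=1/t_0$ gives

$$H+\hat t(1-\hat t)\int m_{\hat t}\Big(s-\frac{q-p}{m_{\hat t}}\Big)^2\le\hat\beta+o_p(1)\le H+o_p(1).$$

Thus $\hat\beta\to H$, and the integral tends to zero. On the set $B=\{s(q-p)\le0\}$, the integrand is at least $(p-q)^2/m_{\hat t}$. Since $\int m_{\hat t}=1$, the Cauchy–Schwarz inequality gives $\int_B|p-q|\to0$. On $\{p\ne q\}$, the measure $P+Q$ is absolutely continuous with respect to the measure with density $|p-q|$, and the second claim follows. □

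## 5 Conclusions

The MPM's error bound remains nearly valid when its moments are estimated, even if the estimates are poor. At the hyperplane that the machine selects, the worst-case expected optimism has order $n/N$, and regularization replaces $n$ by an effective dimension. Under the conditions of Theorem 6, the kernel MPM converges to the rule that minimizes the sum of the two class errors, although it is designed to control their maximum.

Two quantitative gaps remain. The best coefficient of $n/N$ in Theorem 2 lies between $1/e$ and $4$. We also do not know whether the term $d\log(d/\delta)$ in Theorem 5 can be replaced by $d+\log(1/\delta)$.

## A Proof of Lemma 4

For a bounded, coercive form $M$, define $\ell_M$ and $\omega_M$ as in the lemma, and put

$$\Phi(M)(u)=\rho\|\mathbf w\|_2^2+P(\omega_Mu^2).$$

The map $\Phi$ is monotone, since increasing $M$ decreases $\ell_M$ and increases $\omega_M$.

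Choose $R\ge1$ with $P\{\|\mathbf z\|_2\le R\}\ge1/2$, and let $\varepsilon=\min\{1/4,\rho/(4R^2)\}$. Put $M_-(u)=\varepsilon c^2+\frac\rho2\|\mathbf w\|_2^2$. On the ball of radius $R$, we have $\ell_{M_-}\le2/\varepsilon$, and hence $\omega_{M_-}\ge4\varepsilon$. On that ball also $u^2\ge c^2/2-R^2\|\mathbf w\|_2^2$. Therefore

$$P(\omega_{M_-}u^2)\ge\varepsilon c^2-2\varepsilon R^2\|\mathbf w\|_2^2,$$

which gives $\Phi(M_-)\ge M_-$.

Next put $M_+(u)=s(c^2+\|\mathbf w\|_2^2)$. Then

$$\Phi(M_+)(u)\le\Big(\rho+P\big(\min\{1+\|\mathbf z\|_2^2,Ks\}\big)\Big)(c^2+\|\mathbf w\|_2^2).$$

The first factor is $o(s)$ by dominated convergence. For large $s$ we thus have $\Phi(M_+)\le M_+$ and $M_-\le M_+$.

The iterates $\Phi^j(M_-)$ therefore increase to a form $M\le M_+$. The associated operators and their inverses converge strongly, so the weights increase pointwise to $\omega_M$. Monotone convergence gives $\Phi(M)=M$.

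Finally, $P(\omega\ell)$ is the trace of the form $P(\omega u^2)$ relative to $M$. It is the sum of the min–max values of the quotient

$$\frac{P(\omega u^2)}{P(\omega u^2)+\rho\|\mathbf w\|_2^2},$$

and so is at most $n+1$. If $P$ has mean $\bar{\mathbf x}$ and covariance $\Sigma_{\mathbf x}$, replacing $\omega$ by $1$ can only increase the quotient. Since $P(u^2)=u(\bar{\mathbf x})^2+\mathbf w^T\Sigma_{\mathbf x}\mathbf w$, the resulting values are $1$ and the numbers $\lambda/(\lambda+\rho)$, where $\lambda$ ranges over the eigenvalues of $\Sigma_{\mathbf x}$. They sum to $d$. The bound on $P(G^c)$ follows because $\omega\ell=K$ outside $G$. □

## B Proof of Expression (10)

We use the intrinsic-dimension Bernstein inequality of Minsker (2017), in the form given by Tropp (2015, Theorem 7.7.1), applied to both signs. Let $X_i$ be independent centered symmetric matrices with $\|X_i\|\le K$ and $\sum_i\mathbf EX_i^2\preceq V$, and put $v=\|V\|$. For $s\ge\sqrt v+K/3$,

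$$\mathbf{Pr}\Big\{\Big\|\sum_iX_i\Big\|>s\Big\}\le\frac{8\,\mathbf{Tr}\,V}{v}\exp\Big(-\frac{s^2/2}{v+Ks/3}\Big).$$

For trace-class $V$, this extends to a separable Hilbert space by compression to increasing finite-dimensional subspaces.

Give the affine functions the inner product defined by $M$, and let $Y_i$ represent the form $\omega(\mathbf x_i)u(\mathbf x_i)^2$. Then $0\preceq Y_i$ and $\|Y_i\|\le K$. By Lemma 4, $W=\mathbf EY_i$ has trace at most $d$ and norm $1$, attained at the constant functions.

The operators $X_i=Y_i-W$ satisfy $\|X_i\|\le K$ and $\mathbf EX_i^2\preceq KW$, so we may take $V=NKW$. With $s=N/512$ and $K=N/(2^{21}L)$, the condition on $s$ holds. The failure probability is at most $8de^{-L}=8\delta$, which establishes (10). □
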